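# Robustness of Cycled Ensemble Kalman Filters: A Dichotomy for Linearized Chaotic Dynamics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic and deterministic (square-root) ensemble Kalman filters respond differently to forecast outliers in a single update. This work determines what happens when the update is repeated. We consider large ensembles and observable linear dynamics with bounded, stationary, ergodic coefficients. The only model error is an outlier, with a finite and nondegenerate second moment, that occurs with probability $r$ in each cycle. As $r\to0$, the stochastic filter approaches the Bayes filter uniformly in time. The deterministic filter does so in the long run if and only if the leading Lyapunov exponent is not positive. If the exponent is positive, its bias stays above a constant however small $r$ is, for every choice of square root.

For constant hyperbolic dynamics and a smooth square root we identify the limiting ensemble, which has the correct covariance but no Gaussian component. For constant dynamics in which all modes grow, and rare outliers with a square-integrable density, the $L_2$ bias grows exponentially in time if the root-mean-square Mahalanobis length of an outlier exceeds 2, and stays bounded if it is below 2. The failure also occurs for nonlinear chaotic dynamics in the small-noise limit, and for finite ensembles in fully observed expanding models.

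## 1. Introduction

An ensemble Kalman filter (EnKF) can produce its analysis ensemble by perturbing the observations (Burgers et al. 1998) or by applying one affine map to all forecast members (Anderson 2001; Tippett et al. 2003). For a Gaussian forecast and a large ensemble, these stochastic and deterministic methods agree. Lei, Bickel and Snyder (2010, hereafter LBS) compared them when a small fraction $r$ of the forecast consists of outliers. They differentiated the analysis density at $r=0$ and found the stochastic filter less sensitive, by a constant factor, to wild outliers. They left open how the difference develops in sequential use, and they proposed a choice of the free orthogonal matrix in the square root.

Experiments suggest that the sequential difference is large. Lawson and Hansen (2004), Sakov and Oke (2008) and Anderson (2010) observed outliers building up in cycled deterministic filters, and it is understood from this work that an affine update cannot repair the shape of an ensemble. Amezcua et al. (2012) found the resulting clustering to be intermittent in nonlinear models.

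The available theory addresses other questions. Carrillo et al. (2024) bound the distance from the stochastic filter to the Bayes filter in near-Gaussian problems over a fixed number of cycles. Hoffmann et al. (2026) prove long-time convergence of the mean-field EnKF to the Bayes filter for linear detectable systems with Gaussian noise. Jorgensen and Marzouk (2025) characterize the ensemble Kalman update by its exactness in one step. Time-uniform results for square-root filters (Sanz-Alonso and Waniorek 2024; Cheng et al. 2026) concern the mean and covariance, which in our linear model are the same for both filters.

We ask whether rare outliers cause a small bias when the filter runs indefinitely. For linear dynamics with no other model error, the answer is always yes for the stochastic filter. For the deterministic filter it is no exactly when the dynamics have a positive Lyapunov exponent. In that case the long-run analysis distribution is discontinuous at $r=0$, so no derivative at $r=0$ can describe it, and no choice of the orthogonal matrix restores continuity. The result holds in any dimension, for partial observations satisfying an observability condition, and without any hyperbolicity assumption.

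Section 2 introduces the model and the filters. Section 3 gives the intuition and the main theorem, followed by the limiting ensemble, the $L_2$ bias and the amount of randomization needed for robustness. Section 4 treats nonlinear dynamics and finite ensembles. Proofs are in the appendices.

## 2. Cycled ensemble Kalman filters

### *a. The contaminated model*

The state $x_k\in\mathbb R^p$ and the observation $y_k\in\mathbb R^q$ satisfy

$$x_k=M_kx_{k-1}+\eta_k,\qquad y_k=Hx_k+\epsilon_k,\qquad k\ge1, \tag{1}$$

with independent

$$x_0\sim N(0,I),\qquad \epsilon_k\sim N(0,R),\qquad \eta_k\sim(1-r)\delta_0+rG .$$

Here $R$ is positive definite and $\delta_x$ is the point mass at $x$. An outlier $\xi\sim G$ has mean $t$ and a finite, positive definite second moment $\Sigma=E\xi\xi^T$. Its distribution is otherwise arbitrary. If $G=N(t,S)$, adding $\eta_k$ turns a forecast $N(0,P)$ into $(1-r)N(0,P)+rN(t,P+S)$, a contaminated Gaussian of the kind studied by LBS.

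Throughout, $0<r\le\min(1/4,\|\Sigma\|^{-1})$. The covariance $Q_r=r\Sigma-r^2tt^T$ of $\eta_k$ then satisfies

$$\tfrac34r\Sigma\le Q_r\le r\Sigma\le I. \tag{2}$$

Write $M_{k,j}=M_k\cdots M_{j+1}$. We make two standing assumptions.

**(A1)** The sequence $(M_k)$ is bounded, stationary and ergodic. It is independent of $x_0$ and the noises, and known to the filters.

**(A2)** There are constants $\ell$ and $c_0$ such that, for all $k$ and $v$,

$$|M_{k+\ell,k}v|^2\le c_0\sum_{j=1}^{\ell}|R^{-1/2}HM_{k+j,k}v|^2 .$$

The main example of (A1) is the tangent linear model along a trajectory drawn from an ergodic invariant measure. The observability condition (A2) holds if $H$ is injective, or if $M_k=M$ and $(M,H)$ is observable. The leading Lyapunov exponent

$$\lambda=\lim_{k\to\infty}k^{-1}\log\|M_{k,0}\|\in[-\infty,\infty)$$

exists and is constant almost surely (Furstenberg and Kesten 1960).

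### *b. The Kalman filter*

Starting from $\mu^a_0=0$ and $P^a_0=I$, let

$$\mu^f_k=M_k\mu^a_{k-1}+rt,\qquad P^f_k=M_kP^a_{k-1}M_k^T+Q_r,\qquad K_k=P^f_kH^T(HP^f_kH^T+R)^{-1},$$

$$\mu^a_k=\mu^f_k+K_k(y_k-H\mu^f_k),\qquad P^a_k=(I-K_kH)P^f_k .$$

Then $\mu^a_k$ is the best affine estimator of $x_k$, and $P^a_k$ is its error covariance. We write $P^0_k$ for $P^a_k$ at $r=0$. The optimal, or Bayes, analysis $F_{o,k}$ is the conditional distribution of $x_k$ given $y_1,\dots,y_k$ and the matrices.

### *c. The large-ensemble filters*

As in LBS, we remove sampling error by working with an infinite ensemble, represented by one typical member (see Le Gland et al. 2011 for the cycled limit). It starts at $X^a_0\sim N(0,I)$ and is forecast with the correct model,

$$X^f_k=M_kX^a_{k-1}+\eta_k',$$

where primes denote independent copies of the noises. The two updates are

$$X^a_k=X^f_k+K_k(y_k+\epsilon_k'-HX^f_k), \tag{STO}$$

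$$X^a_k=\mu^a_k+A_k(X^f_k-\mu^f_k),\qquad A_kP^f_kA_k^T=P^a_k. \tag{DET}$$

Equivalently, $A_k=(P^a_k)^{1/2}U_k(P^f_k)^{-1/2}$ with $U_k$ orthogonal. By *every deterministic filter* we mean every rule for choosing $U_k$. The rule may depend on $r$, $G$, the observations so far and the ensemble distribution. It may also be random, provided all members share the same $U_k$. Random rotations in ensemble space, which mix different members, are not of this form.

Let $F_{s,k}$ and $F_{d,k}$ be the two analysis distributions. Both have mean $\mu^a_k$ and covariance $P^a_k$. A member's *anomaly* is its difference from the ensemble mean.

## 3. Comparing the two filters over many cycles

### *a. Intuition from a scalar model*

Take $p=1$, $H=1$, $M_k=M>1$ and $A_k>0$. At $r=0$ the steady forecast variance is $P_*=(M^2-1)R$, and $1-K=M^{-2}$. Over one cycle the stochastic filter multiplies an existing anomaly by $M(1-K)=1/M$. The deterministic filter multiplies it by $M\sqrt{1-K}=1$, because it must keep its spread without adding noise.

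For small $r>0$ the deterministic factor is about $1-r\beta/2$, where $\beta=\Sigma/P_*$. Outliers therefore arrive at rate $r$ and survive for a time of order $1/r$, so their accumulated effect does not vanish with $r$. For example, if $E\xi^4<\infty$, the steady fourth cumulants of the forecast are, to leading order,

$$\frac{r\,E\xi^4}{1-M^{-4}}\quad\text{for (STO)},\qquad \frac{E\xi^4}{2\beta}\quad\text{for (DET)}.$$

### *b. Robustness under cycling*

The covariance $P^0_k$ degenerates in decaying directions, so we first use a distance that does not involve densities. Let $W(F,F')$ be the Wasserstein distance, the smallest value of $E|X-X'|$ over couplings of $X\sim F$ and $X'\sim F'$. The biases are

$$B_s(r,k)=E\,W(F_{s,k},F_{o,k}),\qquad B_d(r,k)=E\,W(F_{d,k},F_{o,k}).$$

In the spirit of the qualitative robustness of Hampel (1971), we call a filter *robust* if

$$\lim_{r\to0}\limsup_{k\to\infty}B(r,k)=0 .$$

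### *c. The main result*

**Theorem 1.** *Consider model (1) under (A1) and (A2).*

*(i) The stochastic filter is robust. Moreover, $\sup_kB_s(r,k)\to0$ as $r\to0$.*

*(ii) If $\lambda\le0$, every deterministic filter is robust. If $\lambda>0$, none is: there are $c,C,r_0>0$ such that every deterministic filter satisfies*

$$B_d(r,k)\ge c\qquad\text{for all }0<r\le r_0\text{ and all }k\ge C/r. \tag{3}$$

*(iii) Replace the outlier $\xi$ by $s\xi$. Every deterministic ensemble then collapses onto its mean as the outliers become wild:*

$$\lim_{s\to\infty}\limsup_{r\to0}\limsup_{k\to\infty}E\,W(F_{d,k},\delta_{\mu^a_k})=0 .$$

*Proof.* See Appendix B. □

In part (iii) the ensemble covariance is still exactly $P^a_k$. When $\lambda>0$ this covariance does not vanish, so it is carried by a vanishing fraction of the members. Comparing the ensemble spread with the error of the mean would not reveal the problem.

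*Remark 2.* The proof that the deterministic ensemble is far from Gaussian (Proposition 10) uses only that the update is affine and that the forecast covariance stays bounded. It therefore applies also with multiplicative inflation or a localized gain, whenever the covariance stays bounded.

### *d. The limiting ensemble*

Suppose that $M_k=M$ is invertible, that $(M,H)$ is observable, and that $M$ has no eigenvalue on the unit circle. Let $\mathcal E\ne\{0\}$ be its unstable subspace. As $k\to\infty$, $P^f_k$ converges to a matrix $P_r$. As $r\to0$, $P_r$ converges to a matrix $P_*$ with range $\mathcal E$.

Assume that the $A_k$ are nonrandom and converge to a matrix $A(r)$ that extends differentiably to $r=0$. The usual choice $A_k=(I-K_kH)^{1/2}$ has this property. Put $T(r)=MA(r)$.

The proof below shows that $T(0)$ preserves $\mathcal E$, and that its restriction $O$ is orthogonal in coordinates on $\mathcal E$ in which $P_*$ is the identity. It also shows that $\mathcal E$ has a unique $T(0)$-invariant complement. Let $J$ be the projection onto $\mathcal E$ along this complement. Let $\mathcal G$ be the compact group generated by $O$, with Haar probability measure $dg$, and define on $\mathcal E$

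$$D=\int_{\mathcal G}g\,JT'(0)O^{-1}g^{-1}\,dg .$$

**Theorem 3.** *Under these assumptions, let $k\to\infty$ and then $r\to0$. The forecast anomaly of the stochastic filter converges in distribution to $N(0,P_*)$. That of the deterministic filter converges to $Z-EZ$, where*

$$Z=\sum_{i\ge1}e^{\tau_iD}g_iJ\xi_i . \tag{4}$$

*Here $(\tau_i)$ is a unit-rate Poisson process on $(0,\infty)$, $g_i\sim dg$ and $\xi_i\sim G$, all independent. The law of $Z$ has covariance $P_*$ and is infinitely divisible with no Gaussian component.*

*Proof.* See Appendix B. □

Each member is thus a discounted sum of the outliers it has received. Such operator-selfdecomposable laws are classical in probability (Vervaat 1979; Sato and Yamazato 1984).

In the scalar model of Section 3a, $Z=\sum_ie^{-\beta\tau_i/2}\xi_i$. If the outliers are exponentially distributed, $Z$ has a gamma distribution with shape $2/\beta$. The deterministic filter then reports a shifted gamma distribution in a limit where the Bayes filter is Gaussian.

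### *e. The $L_2$ bias*

When all modes grow, $P_*$ is positive definite and we can use the criterion of LBS. Write $f_{s,k}$, $f_{d,k}$ and $f_{o,k}$ for the analysis densities, and let

$$\mathcal L_s(r,k)=E\!\int(f_{s,k}-f_{o,k})^2dx,\qquad \mathcal L_d(r,k)=E\!\int(f_{d,k}-f_{o,k})^2dx .$$

The relevant size of an outlier is its mean squared Mahalanobis length,

$$\beta=E\,\xi^TP_*^{-1}\xi .$$

**Theorem 4.** *Let $M_k=M$ have all its eigenvalues outside the unit circle, let $(M,H)$ be observable, and let $G$ have a square-integrable density. There are $c,C,r_0>0$ such that the following hold for $0<r\le r_0$ and every deterministic filter.*

*(i) $\mathcal L_s(r,k)\le Cr$ for all $k$.*

*(ii) If $\beta<4$, then $c\le\mathcal L_d(r,k)\le C$ for all $k\ge C/r$.*

*(iii) If $\beta>4$, then $\mathcal L_d(r,k)\ge c\,e^{crk}$ for all $k\ge C/r$.*

*Proof.* See Appendix B. □

The critical value 4 depends neither on the dimension nor on the square root. In one dimension, outliers slightly larger than two forecast standard deviations already make the bias unbounded.

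### *f. How much randomness is needed*

Consider the partially randomized update

$$X^a_k=\mu^a_k+A_k(X^f_k-\mu^f_k)+\zeta_k,\qquad A_kP^f_kA_k^T=(1-\gamma)P^a_k, \tag{5}$$

where each member draws its own $\zeta_k\sim N(0,\gamma P^a_k)$ and $\gamma=\gamma(r)\in[0,1]$.

**Theorem 5.** *If $\lambda>0$, the filter (5) can be robust only if $\gamma(r)/r\to\infty$ as $r\to0$. If $M$ and $H$ are as in Theorem 4, this condition is also sufficient, and for small $r$ the bias is at most $C\sqrt{r/\gamma}$ at all times.*

*Proof.* See Appendix B. □

## 4. Nonlinear dynamics and finite ensembles

### *a. Nonlinear dynamics with small noise*

Let $\Psi:\mathbb R^p\to\mathbb R^p$ have bounded, continuous first and second derivatives, and consider

$$x_k=\Psi(x_{k-1})+\sigma\eta_k,\qquad y_k=Hx_k+\sigma\epsilon_k,\qquad x_0\sim N(\bar x_0,\sigma^2I). \tag{6}$$

The known point $\bar x_0$ is drawn from an ergodic invariant probability measure of $\Psi$. Put $\bar x_k=\Psi(\bar x_{k-1})$ and $M_k=\nabla\Psi(\bar x_{k-1})$, so that (A1) holds. Both filters now forecast with (6), and compute the update from their own forecast mean and covariance with observation covariance $\sigma^2R$. Denote their biases by $B^\sigma_s$ and $B^\sigma_d$.

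**Theorem 6.** *(i) If (A2) holds and $\lambda>0$, then*

$$\lim_{r\to0}\sup_k\lim_{\sigma\to0}\sigma^{-1}B^\sigma_s(r,k)=0 .$$

*There are also $c,C,r_0>0$ such that every deterministic filter satisfies*

$$\liminf_{\sigma\to0}\sigma^{-1}B^\sigma_d(r,k)\ge c\qquad\text{for all }r\le r_0\text{ and }k\ge C/r .$$

*(ii) If $H$ is injective, there are $c,C>0$, and for each $r$ a $\sigma_0(r)>0$, such that every deterministic filter satisfies*

$$W\big(F_{d,k},N(\mu^a_k,P^a_k)\big)\ge c\,\|P^a_k\|^{1/2}$$

*for all $\sigma\le\sigma_0(r)$, all $k\ge C/r$ and all observations. Here $\mu^a_k$ and $P^a_k$ are the filter's own moments.*

*Proof.* See Appendix B. □

Part (i) takes $\sigma\to0$ at each fixed time. Part (ii) shows that, at a fixed small noise level, the deterministic ensemble never returns to a Gaussian shape.

### *b. Finite ensembles*

An infinite ensemble receives outliers in every cycle, whereas an ensemble of size $n\ll1/r$ usually receives none. The failure occurs in that regime too. Consider $n$ members in model (1), drawn independently from $N(0,I)$, each with its own model errors, and updated by (DET) with sample moments. Let $\hat F_{d,k}$ be their empirical distribution.

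**Theorem 7.** *Suppose that $H=I$, that $|M_kv|\ge\rho|v|$ for all $k$ and $v$ with a constant $\rho>1$, and that $E|\xi|^4<\infty$. There are $\theta,c,n_0,r_0>0$ such that, for all $n\ge n_0$ and $r\le r_0$, every deterministic filter satisfies*

$$E\,W(\hat F_{d,k},F_{o,k})\ge c\qquad\text{at }k=\lceil\theta/r\rceil .$$

*Proof.* See Appendix B. □

## 5. Conclusion

For large ensembles and linearized chaotic dynamics whose only model errors are rare outliers, cycling turns the one-step advantage found by LBS into a qualitative difference. The bias of the stochastic filter vanishes with the contamination rate. The bias of a deterministic filter does not, whatever square root is used. For constant dynamics with only growing modes, robustness is restored exactly when the randomized fraction of the analysis variance is large compared with that rate.

These results concern the ensemble as a probability distribution. In the linear model the two large-ensemble means coincide, so neither filter has the smaller mean square error. We have not compared the filters with the Bayes filter uniformly in time for nonlinear dynamics at a fixed noise level, and the finite-ensemble result does not cover decaying modes. Both problems remain open here.

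## APPENDIX A

## Large-ensemble behavior of the cycled filters

Below, $c$ and $C$ are positive constants, independent of $r$, $k$ and the square root, that may change from line to line.

By (A2), $M_{k+\ell,k}v$ is a linear function, of bounded norm, of $(HM_{k+j,k}v)_{j=1}^{\ell}$. Applying this function to $\ell$ consecutive observations gives an estimator of the state whose error involves only the last $\ell$ noises. The Kalman filter is at least as accurate. By (2) there is therefore a constant $\bar p\ge1$, independent of $r$ and $G$, with

$$P^a_k\le P^f_k\le\bar pI . \tag{7}$$

Put $\Delta_k=\operatorname{tr}(P^a_k-P^0_k)$. The next proposition is conditional on $(M_k)$.

**Proposition 8.** *There is a centered random vector $w_k$ with covariance $P^a_k-P^0_k$ such that*

$$F_{s,k}=N(\mu^a_k,P^0_k)*\mathrm{Law}(w_k),\qquad F_{o,k}=N(\mu^a_k,P^0_k)*\mathrm{Law}(w_k\mid y_1,\dots,y_k).$$

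*Hence each of $F_{s,k}$, $F_{o,k}$ and $N(\mu^a_k,P^a_k)$ is within expected distance $\sqrt{\Delta_k}$ of $N(\mu^a_k,P^0_k)$.*

*Proof.* Given $\eta_1,\dots,\eta_k$, model (1) is linear and Gaussian with known inputs. Thus $x_k=m_k+z_k$, where $m_k$ is a function of the observations and the $\eta_j$, and $z_k\sim N(0,P^0_k)$ is independent of both. Set $w_k=m_k-\mu^a_k$. This gives the formula for $F_{o,k}$.

The Kalman error $e_k=x_k-\mu^a_k=z_k+w_k$ is centered with covariance $P^a_k$, which gives the moments of $w_k$. It satisfies

$$e_k=(I-K_kH)(M_ke_{k-1}+\eta_k-rt)-K_k\epsilon_k .$$

As is well known, the anomaly of (STO) satisfies the same recursion with $(\eta_k',-\epsilon_k')$ in place of $(\eta_k,\epsilon_k)$. It therefore has the unconditional law of $e_k$, which gives the formula for $F_{s,k}$. The last statement follows from $W(F*\mathrm{Law}(w),F)\le E|w|$. □

The relation between $P^0_k$ and the unstable subspace is known (Bocquet et al. 2017). We also need continuity at $r=0$, uniformly in time, and give a direct proof of both facts.

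**Proposition 9.** *As $r\to0$, $\sup_kE\Delta_k\to0$. Moreover, $E\operatorname{tr}P^0_k$ converges to a limit $\pi$, and $\pi>0$ if and only if $\lambda>0$.*

*Proof.* Put

$$\Gamma_k=\sum_{j=1}^kM_{j,0}^TH^TR^{-1}HM_{j,0},\qquad \Pi_k=(I+\Gamma_k)^{-1}.$$

Then $P^0_k=M_{k,0}\Pi_kM_{k,0}^T$. In the error of the Kalman filter for $r=0$, the initial state is multiplied by $\Phi_k=M_{k,0}\Pi_k$. By (A2),

$$M_{k,0}^TM_{k,0}\le c_0(\Gamma_k-\Gamma_{k-\ell}). \tag{8}$$

Consequently

$$\Phi_k^T\Phi_k\le c_0(\Pi_k-\Pi_k\Pi_{k-\ell}^{-1}\Pi_k)\le c_0(\Pi_{k-\ell}-\Pi_k),$$

where the second inequality is $(\Pi_{k-\ell}-\Pi_k)\Pi_{k-\ell}^{-1}(\Pi_{k-\ell}-\Pi_k)\ge0$. Since $\Pi_k$ decreases to a limit, $\Phi_k$ is uniformly bounded and tends to zero.

Let $\bar P^r_L$ be the analysis covariance after $L$ cycles started from $\bar pI$. For $r=0$, using the gains designed for initial covariance $I$ can only increase the error. Hence

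$$P^0_L\le\bar P^0_L\le P^0_L+\bar p\,\Phi_L\Phi_L^T .$$

With $\pi_L=E\operatorname{tr}P^0_L$ and $\bar\pi_L=E\operatorname{tr}\bar P^0_L$, this gives $\bar\pi_L-\pi_L\to0$. By (7), stationarity and monotonicity in the initial covariance,

$$\pi_k\le E\operatorname{tr}P^a_k\le E\operatorname{tr}\bar P^r_L\qquad(k\ge L).$$

For fixed $L$, the right side tends to $\bar\pi_L$ as $r\to0$. Thus $\limsup\pi_k\le\liminf\bar\pi_L=\liminf\pi_L$, and $\pi_k$ converges. Also,

$$\limsup_{r\to0}\sup_{k\ge L}E\Delta_k\le\bar\pi_L-\inf_{k\ge L}\pi_k,$$

which tends to zero as $L\to\infty$. For each $k<L$, $E\Delta_k\to0$ by continuity. This proves the first claim.

Now let $\mathcal I_k=\log\det(I+\Gamma_k)$. For positive semidefinite $X$ we have $\log(1+\operatorname{tr}X)\le\log\det(I+X)\le\operatorname{tr}X$. Together with (7) and (8), this gives

$$\mathcal I_k-\mathcal I_{k-1}\le C\operatorname{tr}P^0_{k-1},\qquad \mathcal I_k-\mathcal I_{k-\ell}\ge\log(1+c_0^{-1}\operatorname{tr}P^0_k)\ge c\operatorname{tr}P^0_k, \tag{9}$$

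and

$$\log(1+c_0^{-1}\|M_{k,0}\|^2)\le\mathcal I_k\le p\log\Big(1+C\sum_{j\le k}\|M_{j,0}\|^2\Big).$$

If $\lambda>0$, then $\liminf\mathcal I_k/k\ge2\lambda$. Summing the first bound in (9) and using Fatou's lemma gives $C\pi\ge2\lambda$. If $\lambda\le0$, then $\mathcal I_k/k\to0$ boundedly, and summing the second bound gives $\pi=0$. □

Conditionally on the matrices $M_j$ and $A_j$, the forecast anomaly of (DET) satisfies

$$Z_j=T_jZ_{j-1}+\eta_j'-rt, \tag{10}$$

with $T_j=M_jA_{j-1}$ for $j\ge2$. Write $T_{k,j}=T_k\cdots T_{j+1}$ and $b=3\lambda_{\min}(\Sigma)/(4\bar p)$.

**Proposition 10.** *Suppose (10) holds for $k-L<j\le k$, with arbitrary fixed matrices $T_j$ and with $Z_{k-L}$ centered and independent of the later noises. Suppose $\operatorname{Cov}Z_j\le\bar pI$ throughout. If $\operatorname{Var}(a^TZ_k)\le1$, then*

$$|Ee^{i\omega a^TZ_k}|\ge e^{-3rL}\big(1-\tfrac12\omega^2e^{-brL}\big), \tag{11}$$

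$$E|a^TZ_k|\le e^{-brL/2}+2\sqrt{rL}. \tag{12}$$

*There are $\delta,C_1>0$, depending only on $b$, such that if the hypotheses hold with $L=\lceil C_1/r\rceil$, then*

$$W\big(\mathrm{Law}(a^TZ_k),N(0,1)\big)\ge\delta. \tag{13}$$

*Proof.* Put $a_j=T_{k,j}^Ta$, $v_j=\operatorname{Var}(a_j^TZ_j)$ and $q_j=a_j^TQ_ra_j$. Then $v_j=v_{j-1}+q_j$, and (2) gives $q_j\ge brv_j$. Hence $v_{k-L}\le e^{-brL}$. We have the decomposition into independent terms

$$a^TZ_k=a_{k-L}^TZ_{k-L}+\sum_{j=k-L+1}^ka_j^T(\eta_j'-rt). \tag{14}$$

The characteristic function of the first term has real part at least $1-\omega^2v_{k-L}/2$. That of each other term has modulus at least $1-2r\ge e^{-3r}$, because $\eta_j'=0$ with probability at least $1-r$. This proves (11).

The sum in (14) is centered, has variance at most one, and is constant outside an event of probability at most $rL$. That event contributes at most $\sqrt{rL}$ to its absolute mean. Since the mean is zero, so does the complement. This proves (12).

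Finally, choose $\omega>1$ so large that $e^{-\omega^2/2}\le\omega^{-6/b}/10$, and let $C_1=2b^{-1}\log\omega$. Then (11) gives

$$|Ee^{i\omega a^TZ_k}|\ge\tfrac12e^{-3/4}\omega^{-6/b}\ge\tfrac15\omega^{-6/b}. \tag{15}$$

The function $x\mapsto e^{i\omega x}$ is $\omega$-Lipschitz, so (13) holds with $\delta=\omega^{-1-6/b}/10$. □

## APPENDIX B

## Proofs of the theorems

### *Proof of Theorem 1*

(i) Proposition 8 gives $B_s(r,k)\le2(E\Delta_k)^{1/2}$. Apply Proposition 9.

(ii) Comparing both distributions with $\delta_{\mu^a_k}$ gives $B_d(r,k)\le2(E\operatorname{tr}P^a_k)^{1/2}$. If $\lambda\le0$, robustness follows from Proposition 9.

Let $\lambda>0$. Project the analysis anomaly $A_kZ_k$ on a leading unit eigenvector of $P^a_k$, and divide by $\|P^a_k\|^{1/2}$. By (13), for $k>\lceil C_1/r\rceil$ and all square roots,

$$W\big(F_{d,k},N(\mu^a_k,P^a_k)\big)\ge\delta\|P^a_k\|^{1/2}. \tag{16}$$

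By (7), $\|P^a_k\|^{1/2}\ge\operatorname{tr}P^0_k/(p\sqrt{\bar p})$. Proposition 8 now gives

$$B_d(r,k)\ge\frac{\delta\,E\operatorname{tr}P^0_k}{p\sqrt{\bar p}}-2(E\Delta_k)^{1/2}, \tag{17}$$

and (3) follows from Proposition 9.

(iii) Since $\bar p$ does not depend on $G$, the constant $b$ is proportional to $s^2$. For $b>1$, use (12) with $L=\lceil(\log b)/(br)\rceil$ on each coordinate of the analysis anomaly. For $k>L$,

$$W(F_{d,k},\delta_{\mu^a_k})\le p\sqrt{\bar p}\,\Big(b^{-1/2}+2\sqrt{b^{-1}\log b+r}\Big).$$

Let $r\to0$ and then $s\to\infty$. □

### *Proof of Theorem 3*

We use the following result of Chan et al. (1984). Suppose $M$ is invertible with no eigenvalue on the unit circle, and $(M,H)$ is observable. For any model error covariance $Q\ge0$, the forecast covariance started from a positive definite matrix converges to the unique steady solution for which $M(I-KH)$ has spectral radius less than one.

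Let $\Lambda=M(I-KH)$ be this matrix at $r=0$. The covariance recursion has derivative $X\mapsto\Lambda X\Lambda^T$ at $P_*$. The implicit function theorem therefore gives $P_r=P_*+rP'+o(r)$.

From $P_*=\Lambda^jP_*(M^T)^j$ we see that $P_*$ annihilates the stable subspace of $M^T$, so its range lies in $\mathcal E$. This range is $M$-invariant, and $M$ agrees with the stable matrix $\Lambda$ on the quotient by it. The range is thus exactly $\mathcal E$.

The claim for (STO) follows from Propositions 8 and 9. For (DET) we proceed in three steps.

*Step 1: the structure of $T(0)$.* The steady covariance satisfies

$$P_r=T(r)P_rT(r)^T+Q_r. \tag{18}$$

At $r=0$ this shows that $T(0)$ maps $\mathcal E$ onto itself, and that $O$ is orthogonal in the stated coordinates.

The subspace $\mathcal E^\perp$ is invariant under $T(0)^T$. For $a\in\mathcal E^\perp$, the terms of order $r$ in (18) give

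$$a^TP'a=a^TT(0)P'T(0)^Ta+a^T\Sigma a,\qquad a^TP'a\ge0 .$$

Iterating shows that $\sum_j|\Sigma^{1/2}(T(0)^T)^ja|^2<\infty$. All remaining eigenvalues of $T(0)$ thus lie inside the unit circle, and their invariant subspace is the required complement.

Next take the terms of order $r$ in (18) and multiply by $J$ on the left and $J^T$ on the right. With $D_0=JT'(0)O^{-1}$ and $X=JP'J^T$, we obtain, in the coordinates on $\mathcal E$,

$$D_0+D_0^T=X-OXO^T-J\Sigma J^T .$$

Averaging over $\mathcal G$ gives

$$D+D^T=-\int_{\mathcal G}gJ\Sigma J^Tg^T\,dg<0. \tag{19}$$

Hence $e^{\tau D}$ decays exponentially and (4) converges in $L_2$. Its covariance is $-\int_0^\infty e^{\tau D}(D+D^T)e^{\tau D^T}d\tau$. This is the identity on $\mathcal E$, that is, $P_*$.

*Step 2: averaging.* The two groups of eigenvalues of $T(0)$ are separated. Writing the corresponding invariant subspaces of $T(r)$ as graphs gives a change of basis $I+O(r)$ that makes $T(r)$ block diagonal. The powers of one block decay exponentially, uniformly for small $r$. The other block is $(I+rD_0+o(r))O$, and its $j$th power is

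$$\Big[\prod_{i=0}^{j-1}\big(I+rO^iD_0O^{-i}+o(r)\big)\Big]O^j .$$

The powers of $O$ are equidistributed in $\mathcal G$, uniformly in the starting index. Group the product into runs of $N$ factors, and let $r\to0$ and then $N\to\infty$. For each fixed $\theta$ this gives

$$\sup_{r^{-1/2}\le j\le\theta/r}\big\|T(r)^j-e^{rjD}O^jJ\big\|\to0 . \tag{20}$$

The powers $T(r)^j$ are also uniformly bounded for $j\le\theta/r$.

*Step 3: characteristic functions.* By the proof of Proposition 10, the part of the anomaly that is more than $L$ cycles old has covariance at most $\bar pe^{-brL}I$. So, as $k\to\infty$, the anomaly converges in distribution to $\sum_{j\ge0}T(r)^j(\eta_j'-rt)$. The terms with $j>\theta/r$ have total covariance at most $\bar pe^{-b\theta}I$.

Let $\psi(u)=E(e^{iu^T\xi}-1-iu^T\xi)$. The remaining terms have log characteristic function

$$r\sum_{j\le\theta/r}\psi\big((T(r)^j)^Tu\big)+O(r).$$

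By (20) and equidistribution, this converges to

$$\int_0^\theta\!\int_{\mathcal G}\psi\big((e^{\tau D}gJ)^Tu\big)\,dg\,d\tau .$$

Letting $\theta\to\infty$ gives the log characteristic function of $Z-EZ$. It has the Lévy–Khinchine form with no Gaussian term. □

### *Proof of Theorem 4*

Here $P^0_k\ge cI$ for all $k$, since each $P^0_k$ is positive definite and so is the limit. The gains for $r=0$ converge to a stabilizing gain, so their error recursion is exponentially stable. Using these gains in model (1) increases the error covariance by at most $CrI$. By optimality of the Kalman gains,

$$\sup_k\Delta_k\le Cr. \tag{21}$$

(i) The density $\phi_k$ of $N(0,P^0_k)$ satisfies $\|\phi_k\|_2\le C$ and $\|\phi_k(\cdot-w)-\phi_k\|_2\le C|w|$. Proposition 8 gives $\|f_{o,k}\|_2\le C$ and $\mathcal L_s(r,k)\le C\Delta_k\le Cr$.

For the other parts, note that $T_iP^f_{i-1}T_i^T=P^f_i-Q_r$. Whatever the square roots are,

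$$|\det T_{k,j}|^2=\frac{\det P^f_k}{\det P^f_j}\prod_{i=j+1}^k\det\big(I-Q_r(P^f_i)^{-1}\big).$$

The first factor and $|\det A_k|$ are bounded above and below. By (21), $\|P^f_i-P_*\|\le Cr+o(1)$, where $o(1)\to0$ as $i\to\infty$ and does not depend on $r$. Since $\operatorname{tr}(\Sigma P_*^{-1})=\beta$, for any $\varepsilon>0$ and all small $r$ we obtain

$$c\,e^{(\beta-\varepsilon)r(k-j)/4}\le|\det T_{k,j}|^{-1/2}\le C\,e^{(\beta+\varepsilon)r(k-j)/4}. \tag{22}$$

A linear map $T$ multiplies the $L_2$ norm of a density by $|\det T|^{-1/2}$.

(iii) The members that have never received an outlier form a Gaussian component of weight $(1-r)^k$. The other components are nonnegative, so (22) gives

$$\|f_{d,k}\|_2\ge c(1-r)^ke^{(\beta-\varepsilon)rk/4}.$$

If $\beta-\varepsilon>4$ and $r$ is small, this is at least $ce^{crk}$. Since $\|f_{o,k}\|_2\le C$, the claim follows.

(ii) The members whose last outlier arrived at time $j$ have weight $r(1-r)^{k-j}$. Their distribution is a convolution with the density of $A_kT_{k,j}\xi$, and convolution with a probability measure does not increase the $L_2$ norm. Thus

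$$\|f_{d,k}\|_2\le C(1-r)^ke^{(\beta+\varepsilon)rk/4}+C\sum_{m\ge0}r(1-r)^me^{(\beta+\varepsilon)rm/4}.$$

If $\beta+\varepsilon<4$, this is bounded uniformly in $k$ and $r$.

For the lower bound, use $W(F_{d,k},F_{o,k})\le\int|x-\mu^a_k|\,|f_{d,k}-f_{o,k}|\,dx$ and split the integral at $|x-\mu^a_k|=N$. This gives

$$B_d(r,k)\le CN^{1+p/2}\mathcal L_d(r,k)^{1/2}+2p\bar p/N .$$

Choose $N$ large and apply (3). □

### *Proof of Theorem 5*

For the update (5), recursion (10) gains the independent Gaussian term $M_j\zeta_{j-1}$. In the notation of Proposition 10, for $j\ge2$,

$$v_j=v_{j-1}+h_j+q_j,\qquad h_j=\gamma(v_j-q_j),\qquad q_j\ge brv_j,$$

where $h_j$ is the variance contributed by that term. In particular $\sum_j(h_j+q_j)\le v_k\le1$, and $v_{k-L}\le e^{-brL}$ still holds.

*Necessity.* Suppose $\gamma\le Nr$ along a sequence $r\to0$. Then $h_j\le(N/b)q_j$, so $\sum_jh_j\le N/(N+b)$. Include also the final perturbation $\zeta_k$. For small $r$, the Gaussian terms then supply at most a fixed fraction $\vartheta<1$ of the variance of any projection of the analysis anomaly.

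The argument for (15) now bounds the modulus of the characteristic function below by

$$\tfrac15\omega^{-6/b}e^{-\vartheta\omega^2/2},$$

for any fixed $\omega>1$ and all large $k$. For a large fixed $\omega$ this exceeds $2e^{-\omega^2/2}$. So (16) and (17) hold with a smaller $\delta$, and the filter is not robust.

*Sufficiency.* Here $P^f_j\ge cI$, so $q_j\le Crv_j$, and $h_j\ge\gamma v_j/2$ for small $r$. Hence $\sum_{j\ge1}q_j\le Cr/\gamma$. The analysis anomaly is therefore a Gaussian vector plus an independent centered vector of covariance at most $C(r/\gamma)I$. Its distance from $N(0,P^a_k)$ is at most $C\sqrt{r/\gamma}$. Proposition 8 and (21) complete the proof. □

### *Proof of Theorem 6*

(i) Fix $r$, $k$ and $\bar x_0$. Rescale states to $(x_j-\bar x_j)/\sigma$ and observations to $(y_j-H\bar x_j)/\sigma$. The rescaled forecast maps vanish at zero, are uniformly Lipschitz, and converge pointwise to $M_j$. Now fix the rescaled observation sequence $y$.

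The Bayes analysis weights the law of the initial state and the model errors by a bounded, continuous Gaussian likelihood. By dominated convergence, it converges in $W$ to the Bayes analysis for (1). The density of $y$ converges pointwise, and hence in $L_1$.

By induction over cycles, the typical member of (STO) converges in $L_2$ to its counterpart for (1). The rescaled distances $W(F_{s,k},F_{o,k})$ also have second moments bounded uniformly in $\sigma$ and $\bar x_0$. Indeed, the gains are bounded, so the first absolute moment of $F_{s,k}$ is at most $C_k(1+|y|)$, and Jensen's inequality controls that of $F_{o,k}$. Thus $\sigma^{-1}B^\sigma_s(r,k)\to B_s(r,k)$, and Theorem 1(i) applies.

For (DET), the rescaled forecast covariances are bounded and at least $Q_r$, so $A_1,\dots,A_k$ are bounded. Along any subsequence on which these matrices converge, the same induction shows that the filter converges to a deterministic filter for (1). Every such limit satisfies (16). By Fatou's lemma, $\liminf\sigma^{-1}B^\sigma_d(r,k)$ is at least the right side of (17).

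(ii) Since $H$ is injective, $P^a_j\le\sigma^2(H^TR^{-1}H)^{-1}$ for $j\ge1$. Since $\Psi$ is Lipschitz, it follows that $Q_r\le\sigma^{-2}P^f_j\le\bar pI$ for some $\bar p$ independent of $r$, $\sigma$ and $j$. Take $\delta$ and $L=\lceil C_1/r\rceil$ from Proposition 10 for this $\bar p$.

Fix $r$. Suppose the claim with $c=\delta/2$ fails along a sequence $\sigma\to0$, at times $k>L$ that may vary with $\sigma$. Over the last $L$ cycles, the forecast anomalies divided by $\sigma$ satisfy (10) with $T_j=\nabla\Psi(\mu^a_{j-1})A_{j-1}$, up to remainders of $L_1$ norm $O(\sigma)$.

These matrices are bounded for fixed $r$, and the anomalies have bounded second moments. Along a subsequence, therefore, the matrices converge and the anomalies converge in $W$ to an exact solution of (10). By Fatou's lemma its covariances are at most $\bar pI$.

For fixed $r$, $\sigma^{-2}\|P^a_k\|$ is bounded below. Along a further subsequence, the standardized leading projection of the analysis anomaly thus converges in $W$ to some $a^TZ_k$ with variance at most one. This limit is within $\delta/2$ of $N(0,1)$, contradicting (13). □

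### *Proof of Theorem 7*

Let $k=\lceil\theta/r\rceil$. Here $c$ and $C$ do not depend on $\theta$ or $n$. "With high probability" means with probability tending to one as $n\to\infty$, for fixed $\theta$, uniformly in $r$ and the square root.

*Step 1: the sample covariances.* Choose $\varepsilon>0$ with $(1-\varepsilon)\rho^2>1$. Since $\hat P^a=((\hat P^f)^{-1}+R^{-1})^{-1}$, there is $c_1\in(0,1/2]$ such that

$$\hat P^f\ge(1-\varepsilon)\rho^2c_1I\quad\text{implies}\quad c_1I\le\hat P^a\le R .$$

The same implication gives $P^0_j\ge c_1I$ for all $j$.

We work on the event $I/2\le\hat P^a_0\le2I$, which has high probability. Write

$$\hat P^f_j=S_j+Q_r+N_j,\qquad S_j=M_j\hat P^a_{j-1}M_j^T\le CI .$$

The matrix $N_j$ consists of the sample cross-covariances between the members and their new model errors, and the sampling error in the covariance of those errors. The second and fourth moments of $\eta_j'$ are $O(r)$. So, given the past, $N_j$ has mean zero and $E\|N_j\|^2\le Cr/n$.

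Let $\nu$ be the first $j$ with $\|N_j\|>\varepsilon\rho^2c_1$. Then $P(\nu\le k)\le C(\theta+1)/n$. By induction, $\hat P^a_j\ge c_1I$ for $j<\nu$, and $S_j\ge\rho^2c_1I$ for $j\le\nu$. All processes below are stopped at $\nu$.

*Step 2: a direction carried by the filter.* Fix a unit vector $u_0$. Define $a_j=M_j^{-T}u_{j-1}$ for $j\le\nu$, and $u_j=A_j^{-T}a_j$ for $j<\nu$. Up to a shift common to all members, $u_j^TX^{a(m)}_j$ equals

$$z^{(m)}_j=u_0^TX^{a(m)}_0+\sum_{l\le j}a_l^T\eta_l^{(m)} .$$

Each $a_l$ is determined before the errors $\eta_l^{(m)}$ are drawn.

Let $v_j$ be the sample variance of the $z_j^{(m)}$. Then $v_{j-1}=a_j^TS_ja_j$ and $v_j=a_j^T\hat P^f_ja_j$. Hence

$$v_j=v_{j-1}(1+\alpha_j+e_j),$$

where $\alpha_j\in[cr,Cr]$ is predictable, and $e_j$ has conditional mean zero and conditional variance at most $Cr/n$. The martingale $v_j/(v_0\prod_{l\le j}(1+\alpha_l))$ has variance at most $(1+Cr/n)^k-1$ for $j\le k$. Since $v_k=u_k^T\hat P^a_ku_k$, with high probability

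$$ce^{c\theta}\le|u_k|^2\le Ce^{C\theta}. \tag{23}$$

*Step 3: the empirical characteristic function.* Let $\hat\varphi_j=n^{-1}\sum_me^{iz_j^{(m)}}$. Given the past, $\hat\varphi_j$ has variance at most $4r/n$ and mean $\chi_j\hat\varphi_{j-1}$, where $\chi_j$ is predictable and $|\chi_j|\ge e^{-3r}$. So $\hat\varphi_j/\prod_{l\le j}\chi_l$ is a martingale whose increments up to time $k$ have total variance at most $4rke^{6rk}/n$. Since $\hat\varphi_0\to e^{-1/2}>1/2$ in probability, with high probability

$$|\hat\varphi_k|\ge\tfrac12e^{-3(\theta+1)} .$$

By (23), the characteristic function of $N(\mu^a_k,P^0_k)$ at $u_k$ has modulus at most $\exp(-ce^{c\theta})$. Fix $\theta$ so large that this is at most $\frac14e^{-3(\theta+1)}$. For all large $n$, with probability at least $1/2$,

$$W\big(\hat F_{d,k},N(\mu^a_k,P^0_k)\big)\ge\frac{e^{-3(\theta+1)}}{4|u_k|}\ge c\,e^{-C\theta}.$$

By Propositions 8 and 9, $E\,W(F_{o,k},N(\mu^a_k,P^0_k))\to0$ as $r\to0$, uniformly in $k$. The triangle inequality completes the proof. □

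## REFERENCES

Amezcua, J., K. Ide, C. H. Bishop, and E. Kalnay, 2012: Ensemble clustering in deterministic ensemble Kalman filters. *Tellus*, **64A**, 18039.

Anderson, J. L., 2001: An ensemble adjustment Kalman filter for data assimilation. *Monthly Weather Review*, **129**, 2884–2903.

Anderson, J. L., 2010: A non-Gaussian ensemble filter update for data assimilation. *Monthly Weather Review*, **138**, 4186–4198.

Bocquet, M., K. S. Gurumoorthy, A. Apte, A. Carrassi, C. Grudzien, and C. K. R. T. Jones, 2017: Degenerate Kalman filter error covariances and their convergence onto the unstable subspace. *SIAM/ASA Journal on Uncertainty Quantification*, **5**, 304–333.

Burgers, G., P. J. van Leeuwen, and G. Evensen, 1998: Analysis scheme in the ensemble Kalman filter. *Monthly Weather Review*, **126**, 1719–1724.

Carrillo, J. A., F. Hoffmann, A. M. Stuart, and U. Vaes, 2024: The mean-field ensemble Kalman filter: Near-Gaussian setting. *SIAM Journal on Numerical Analysis*, **62**, 2549–2587.

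Chan, S. W., G. C. Goodwin, and K. S. Sin, 1984: Convergence properties of the Riccati difference equation in optimal filtering of nonstabilizable systems. *IEEE Transactions on Automatic Control*, **29**, 110–118.

Cheng, X., D. Sanz-Alonso, and N. Waniorek, 2026: Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927.

Furstenberg, H., and H. Kesten, 1960: Products of random matrices. *Annals of Mathematical Statistics*, **31**, 457–469.

Hampel, F. R., 1971: A general qualitative definition of robustness. *Annals of Mathematical Statistics*, **42**, 1887–1896.

Hoffmann, F., S. Park, and A. M. Stuart, 2026: Large-time behavior and accuracy of the mean-field ensemble Kalman filter in the linear detectable setting. arXiv:2606.07729.

Jorgensen, F. J. N., and Y. M. Marzouk, 2025: Exact affine conditioning beyond Gaussians: A unique characterization of the ensemble Kalman update. arXiv:2510.00158.

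Lawson, W. G., and J. A. Hansen, 2004: Implications of stochastic and deterministic filters as ensemble-based data assimilation methods in varying regimes of error growth. *Monthly Weather Review*, **132**, 1966–1981.

Le Gland, F., V. Monbet, and V.-D. Tran, 2011: Large sample asymptotics for the ensemble Kalman filter. *The Oxford Handbook of Nonlinear Filtering*, Oxford University Press, 598–631.

Lei, J., P. Bickel, and C. Snyder, 2010: Comparison of ensemble Kalman filters under non-Gaussianity. *Monthly Weather Review*, **138**, 1293–1306.

Sakov, P., and P. R. Oke, 2008: Implications of the form of the ensemble transformation in the ensemble square root filters. *Monthly Weather Review*, **136**, 1042–1053.

Sanz-Alonso, D., and N. Waniorek, 2024: Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems. arXiv:2412.14318.

Sato, K., and M. Yamazato, 1984: Operator-selfdecomposable distributions as limit distributions of processes of Ornstein–Uhlenbeck type. *Stochastic Processes and their Applications*, **17**, 73–100.

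Tippett, M. K., J. L. Anderson, C. H. Bishop, T. M. Hamill, and J. S. Whitaker, 2003: Ensemble square root filters. *Monthly Weather Review*, **131**, 1485–1490.

Vervaat, W., 1979: On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. *Advances in Applied Probability*, **11**, 750–783.
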